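# Norming meshes and polynomial optimization on high-dimensional convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on every convex body in $\mathbb R^d$, a set that norms the polynomials of degree $n\ge2$ with constant $\cosh\lambda$, $0<\lambda\le n$, has at least $d^{cn^3/\lambda^2}$ points, provided $d\ge(n^3/\lambda^2)^9$. The exponent is sharp up to an absolute factor, since a polytope with $V$ vertices has such a set with $V^{Cn^3/\lambda^2}$ points. Thus, in high dimension, a $(1-\varepsilon)$-approximation to polynomial minima by sampling takes $d^{\Theta(n^3/\varepsilon)}$ points on the most favourable convex bodies. On the simplex, for $n\ge2$ and $\varepsilon$ below an absolute constant, we determine the order of the logarithm of the least cardinality in every dimension, and attain it by an explicit nonuniform mesh.

**2020 AMS subject classification:** 41A17, 41A63, 46B07, 90C26.

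**Keywords:** norming mesh, polynomial optimization, convex bodies, simplex, curse of dimensionality.

## 1 Introduction

Let $K\subset\mathbb R^d$ be a convex body and $\mathbb P_n^d$ the space of real polynomials of total degree at most $n$. A finite set $\mathcal A\subset K$ is a *norming mesh* of degree $n$ with constant $B$ if
$$\|p\|_K\le B\,\|p\|_{\mathcal A},\qquad p\in\mathbb P_n^d, \tag{1}$$
where $\|\cdot\|_X$ is the sup-norm on $X$. We write $N(K,n,B)$ for the least cardinality of such a set.

Norming meshes, introduced for least squares approximation in [9], are also the sets on which polynomials can be minimized by sampling. Indeed, (1) with $B=1+\varepsilon$ implies
$$\min_{\mathcal A}p-\min_Kp\le\varepsilon\,\big(\max_Kp-\min_Kp\big),\qquad p\in\mathbb P_n^d, \tag{2}$$
by [17, Prop. 1]. Conversely, (2) applied to $\pm p$ gives (1) with $B=(1-2\varepsilon)^{-1}$ when $\varepsilon<1/2$.

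Piazzon and Vianello [17] obtained (2) with $\mathcal O((n^2/\varepsilon)^d)$ points on all convex bodies, and, through the Dubiner distance, with $\mathcal O((n/\sqrt\varepsilon)^d)$ points on smooth ones. They observe that the growth in $d$ confines the method to low dimension. Dai and Prymak [11] then proved Kroó's conjecture that $N(K,n,B)\le C(d,B)n^d$ for all convex bodies.

When $d$ is large, the shape of $K$ matters. Degree one is the problem of approximation by polytopes, cf. [2, 16]. On the polydisc, exponentially many points are needed already in degree one [3]. On the simplex, the regular grid of denominator $r\ge n$ has at most $(d+1)^r$ points and satisfies (2) with $\varepsilon=\binom n2\binom{2n-1}{n}n^n/r$; see [4, 12, 13]. This raises the question of how few points can suffice, and whether some convex body does substantially better than the simplex.

Below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

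**Theorem 1.** *Let $K\subset\mathbb R^d$ be a convex body, $n\ge2$, $0<\lambda\le n$ and $R=n^3/\lambda^2$.*

*(a) If $d\ge R^9$, then $N(K,n,\cosh\lambda)\ge d^{\,cR}$.*

*(b) In every dimension,*
$$N\big(K,1,\cosh\tfrac\lambda n\big)\le N(K,n,\cosh\lambda)\le N\big(K,1,\cosh\tfrac\lambda{2n}\big)^{CR}.$$
*In particular $N(K,n,\cosh\lambda)\le V^{CR}$ if $K$ is a polytope with $V$ vertices.*

So for $d\ge R^9$ the minimum of $N(K,n,\cosh\lambda)$ over all convex bodies is $d^{\Theta(R)}$. This covers the whole range from constants near 1 to constants exponential in $n$. For $B=2$ the minimum is $d^{\Theta(n^3)}$, although $\dim\mathbb P_n^d\le(d+1)^n$.

**Corollary 1.** *Let $n\ge2$, $0<\varepsilon\le1/4$ and $d\ge(n^3/\varepsilon)^9$. On every convex body in $\mathbb R^d$, a set satisfying (2) has at least $d^{\,cn^3/\varepsilon}$ points. On a polytope with at most $d^\alpha$ vertices, $d^{\,C\alpha n^3/\varepsilon}$ points suffice.*

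*Proof.* Apply (a) with $\cosh\lambda=(1-2\varepsilon)^{-1}$, for which $2\varepsilon\le\lambda^2\le8\varepsilon$, and (b) with $\cosh\lambda=1+\varepsilon$. □

On the $d$-dimensional simplex $\Delta_d$ no restriction on $d$ is needed.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $d\ge1$, $n\ge2$, $0<\varepsilon\le\varepsilon_0$ and $R_*=n^2\min\{n,d\}/\varepsilon$. Then*
$$(ed/R_*)^{cR_*}\le N(\Delta_d,n,1+\varepsilon)\le(ed/R_*)^{CR_*}\qquad\text{if }R_*\le d,$$
$$(1+cR_*/d)^{d/2}\le N(\Delta_d,n,1+\varepsilon)\le(CR_*/d)^{d/2}\qquad\text{if }R_*\ge d.$$
*The upper bounds are attained by the explicit mesh (6) below.*

Several ideas are borrowed.

- The exponent 3 is that of the quantum collision problem [1, 6]. The polynomial of Proposition 3 imitates the collision algorithm, in the form used for testing distributions in [7, 10].
- Extrapolation in the inverse sample size appears in [1, 3, 20]. The argument of Zhandry [20] for small-range distributions already yields an error $\mathcal O(n^3/r)$ for the regular grid, so we do not claim that rate as new.
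- Lemma 3 belongs to the theory of subspaces of $\ell_\infty^N$ [5, 15, 19], and ends with a blocking argument of James's type. We prove it because we need polynomial dependence on the distortion.
- The treatment of signs in Lemma 4 was suggested by the robust polynomials of [8].

To our knowledge, the lower bound for all convex bodies, its sharpness for every $\lambda$, and Theorem 2 are new.

Section 2 constructs the meshes, Section 3 proves Theorem 1(a), and Section 4 completes the study of the simplex. Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb N$ contains $0$, and $T_n$ is the Chebyshev polynomial.

## 2 Polytopes

An affine map sends a norming mesh of a set to a norming mesh of its image. It is therefore enough to work on
$$\Delta=\{x\in[0,\infty)^{d+1}:\Sigma x=1\},\qquad \Sigma x:=x_0+\dots+x_d .$$

We use two classical tools. The first is Chebyshev's inequality
$$|p((1+t)u-tv)|\le T_n(1+2t)\,\|p\|_{[u,v]},\qquad t\ge0,\quad \deg p\le n. \tag{3}$$

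The second is the two-constants theorem [18]. Let $f$ be holomorphic in a bounded plane domain and continuous on its closure. If $|f|\le M_1$ on a part of the boundary having harmonic measure $\omega$ at $z$, and $|f|\le M_0$ on the rest, then $|f(z)|\le M_1^\omega M_0^{1-\omega}$. In the unit half-disc the arc has harmonic measure at most $2|z|$ at $z$. In the unit disc slit along $[a,1]$ the circle has harmonic measure $\frac4\pi\arctan\sqrt a$ at $0$.

A polynomial $p$ of degree at most $n$ on $\Delta$ is the restriction of a homogeneous polynomial $P$ of degree $n$. Put
$$G(y)=P(y)\,e^{n(1-\Sigma y)}=\sum_\alpha g_\alpha y^\alpha .$$
Then $G(0)=0$, and for the other $y\in[0,\infty)^{d+1}$,
$$G(y)=p(y/\Sigma y)\,\big(\Sigma y\;e^{1-\Sigma y}\big)^n, \tag{4}$$
where the last factor is at most 1.

**Lemma 1.** *If $\|p\|_\Delta\le1$, then for all complex numbers $\mu_{i,j}$,*
$$\sum_\alpha|g_\alpha|\prod_i|\mu_{i,\alpha_i}|\le e^n\prod_i\sum_{j\ge0}\frac{(3n)^j}{j!}|\mu_{i,j}|. \tag{5}$$

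*Proof.* Write $z\in\mathbb R^{d+1}$ as $au-bv$ with $u,v\in\Delta$, $a,b\ge0$ and $a+b=\|z\|_1$. If $a>b$, then (3) gives
$$|P(z)|\le(a-b)^n\,T_n\Big(\frac{a+b}{a-b}\Big)\le(2\|z\|_1)^n.$$
By symmetry and continuity this bound holds for all $z$.

By polarization, for $|\alpha|=n$ the number $\partial^\alpha P$ is an average of values $\pm P(z)$ with $\|z\|_1\le n$. Hence $|\partial^\alpha P|\le(2n)^n$, and the Taylor coefficients of $P$ are dominated by those of $e^{2n\Sigma y}$. Those of $G$ are then dominated by those of $e^ne^{3n\Sigma y}$, which gives (5). □

The next lemma bounds the cost of independent unbiased rounding, uniformly in the dimension.

**Lemma 2.** *Suppose $0\le p\le1$ on $\Delta$ and $p(x)=0$ for some $x\in\Delta$. Let $Y_i\ge0$ be independent random variables with finitely many values, such that $\mathbb EY_i=x_i$ and $|\sqrt{Y_i}-\sqrt{x_i}|\le h$. Then $\mathbb E\,G(Y)\le Cn^3h^2$.*

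*Proof.* We join $\delta_{x_i}$ to the law of $Y_i$ by an analytic family of measures. If $x_i=0$ the family is constant, so let $x_i>0$.

In the real space $L^2$ of the law of $Y_i$, let $M$ be multiplication by $\sqrt{Y_i}$. The vector $M\mathbf 1/\sqrt{x_i}$ has norm 1 and lies within $h/\sqrt{x_i}$ of $\mathbf 1$. Let $U$ be the plane rotation taking it to $\mathbf 1$, so that $\|U-I\|\le h/\sqrt{x_i}$. Then
$$Z:=UM-\sqrt{x_i}\,I=U(M-\sqrt{x_i}\,I)+\sqrt{x_i}\,(U-I)$$
satisfies $\|Z\|\le2h$ and $Z\mathbf 1=0$. For $\tau\in\mathbb C$ set
$$X=\sqrt{x_i}\,I+\tau Z,\qquad \mu_{i,j}(\tau)=\langle(X^TX)^j\mathbf 1,\mathbf 1\rangle .$$
These are polynomials in $\tau$. For real $\tau$ they are the moments of a finitely supported probability measure on $[0,\infty)$. This measure is $\delta_{x_i}$ at $\tau=0$ and the law of $Y_i$ at $\tau=1$.

Let $|\tau|\le\tau_0:=1/(h\sqrt n)$. Since $X\mathbf 1=\sqrt{x_i}\,\mathbf 1$, for $j\ge1$ we have
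$$|\mu_{i,j}(\tau)|\le x_i\|X\|^{2j-2}\le x_i\,(2x_i+8/n)^{j-1}.$$
Therefore
$$\sum_j\frac{(3n)^j}{j!}|\mu_{i,j}(\tau)|\le1+3nx_i\,e^{6nx_i+24}\le e^{Cnx_i}.$$
By Lemma 1, the series $f(\tau)=\sum_\alpha g_\alpha\prod_i\mu_{i,\alpha_i}(\tau)$ converges uniformly on $|\tau|\le\tau_0$, and $|f|\le e^{Cn}$ there.

For real $\tau$, the value $f(\tau)$ is an average of $G$ over the orthant, so it lies in $[0,1]$. As $f(0)=0$, also $f'(0)=0$. The two-constants theorem in the two half-discs gives $|f(\tau)|\le e^{Cn|\tau|/\tau_0}$. Thus $|f|\le C$ on the disc of radius $\tau_0/n=1/(hn^{3/2})$.

If this radius is at least 1, the Schwarz lemma gives $\mathbb E\,G(Y)=f(1)\le Cn^3h^2$. Otherwise $n^3h^2>1$ and there is nothing to prove. □

Our first mesh consists of normalized squares of lattice points near a sphere:
$$\mathcal S_r=\Big\{\frac{(k_0^2,\dots,k_d^2)}{|k|^2}\ :\ k\in\mathbb N^{d+1},\ \big||k|^2-r\big|\le3\sqrt r\Big\}. \tag{6}$$

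**Proposition 1.** *For integers $r\ge36n$, the set $\mathcal S_r$ satisfies (2) on $\Delta$ with $\varepsilon=Cn^2\min\{n,d\}/r$. Its cardinality is at most $\binom{d+1+2r}{2r}$, and at most $(Cr/d)^{d/2}$ if $r\ge d$.*

*Proof.* Normalize $p$ so that $0\le p\le1$ and $p(x)=0$ at some $x\in\Delta$. Round each $\sqrt{rx_i}$ independently to an adjacent integer $k_i$, with probabilities chosen so that $Y_i=k_i^2/r$ has mean $x_i$. Lemma 2 applies with $h=r^{-1/2}$. Moreover,
$$\operatorname{Var}Y_i\le h^2\,\mathbb E\big(\sqrt{Y_i}+\sqrt{x_i}\big)^2\le4x_i/r.$$
So with probability at least $5/9$ we have $|\Sigma Y-1|\le3/\sqrt r\le1/2$.

On this event $Y/\Sigma Y\in\mathcal S_r$, and the last factor in (4) is at least $e^{-n(\Sigma Y-1)^2}\ge1/2$. Hence $\min_{\mathcal S_r}p\le Cn^3/r$.

On the same event, the angle $\theta$ between $k$ and $(\sqrt{x_i})_i$ is at most $\pi\sqrt{(d+1)/r}$. Along a great circle, $p(u_0^2,\dots,u_d^2)$ is a trigonometric polynomial of degree at most $2n$ with values in $[0,1]$. By Bernstein's inequality its second derivative is at most $2n^2$. Hence also $\min_{\mathcal S_r}p\le n^2\theta^2\le Cn^2d/r$.

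The first cardinality bound follows from $\Sigma k\le|k|^2\le2r$. For the second, choose the position of the largest coordinate of $k$ in one of $d+1$ ways. The other coordinates form a lattice point in the $d$-dimensional ball of radius $\sqrt{2r}$. By comparison of volumes there are at most $(Cr/d)^{d/2}$ such points. The largest coordinate is at least $\sqrt{r/(2d+2)}$, and its square lies in a given interval of length $6\sqrt r$. It therefore takes at most $C\sqrt d$ values. □

For large norming constants we use all rational points of bounded denominator:
$$\mathcal G_r=\{k/\Sigma k:\ k\in\mathbb N^{d+1},\ 1\le\Sigma k\le r\}.$$

**Proposition 2.** *For integers $r\ge84^2n$, the set $\mathcal G_r$ is a norming mesh of degree $n$ on $\Delta$ with constant $2\exp\big(84\sqrt{n^3/r}\big)$.*

*Proof.* Let $\|p\|_\Delta=|p(x)|=1$. For $s>0$ let $k_i$ be independent Poisson variables with means $x_i/s$. The moments $\mu_{i,j}(s)$ of $sk_i$ are polynomials in $s$ with nonnegative coefficients, and
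$$\sum_j\mu_{i,j}(s)\frac{t^j}{j!}=\exp\Big(x_i\frac{e^{ts}-1}s\Big).$$
By Lemma 1, $f(s)=\sum_\alpha g_\alpha\prod_i\mu_{i,\alpha_i}(s)$ is entire, and $|f(s)|\le e^{21n}$ for $|s|\le1/n$. Also $f(0)=p(x)$, and $f(s)=\mathbb E\,G(sk)$ for $s>0$.

If $s\ge2/r$, then $\Sigma k$ is Poisson with mean at most $r/2$, so it exceeds $r$ with probability at most $e^{-r/6}$. By (4),
$$|f(s)|\le\delta:=\|p\|_{\mathcal G_r}+e^{-r/6}.$$

In the disc $|s|<1/n$ slit along $[2/r,1/n]$, the circle has harmonic measure $\omega\le2\sqrt{n/r}\le1/2$ at $0$. Therefore $1\le\delta^{1-\omega}e^{21n\omega}$, which gives
$$\delta\ge\exp\big(-84\sqrt{n^3/r}\big)\ge e^{-n}\ge2e^{-r/6}.$$
So $\|p\|_{\mathcal G_r}\ge\delta/2$, and the claim follows. □

*Proof of Theorem 1(b).* Take $r=\lceil CR\rceil$ with $C$ large, and note that $R\ge n$. On the simplex with $V\ge2$ vertices, the constant $\cosh\lambda$ is achieved by $\mathcal S_r$ if $\lambda\le3$, and by $\mathcal G_r$ if $\lambda\ge3$. Both sets have at most $(V+1)^{2r}$ points. This proves the assertion for the convex hull of any $V$ points.

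Now let $\mathcal B\subset K$ be a mesh of degree one with constant $\cosh\frac\lambda{2n}$, and let $Q=\operatorname{conv}\mathcal B$. By the Hahn–Banach theorem, every $x\in K$ is an affine combination of points of $\mathcal B$ whose coefficients have absolute sum at most $\cosh\frac\lambda{2n}$. That is, $x=(1+t)u-tv$ with $u,v\in Q$ and $1\le1+2t\le\cosh\frac\lambda{2n}$. By (3), $\|p\|_K\le\cosh\frac\lambda2\,\|p\|_Q$.

Choose a mesh of $Q$ with constant $\cosh\frac\lambda2$. Since $\cosh^2\frac\lambda2\le\cosh\lambda$, the upper bound follows. For the lower bound, apply (1) to $T_n(\ell/\|\ell\|_{\mathcal A})$ with $\ell$ affine. □

## 3 General convex bodies

The proof of Theorem 1(a) has two steps. First, a small spanning set can be mapped linearly into a cross-polytope of large dimension so that it almost reaches a full set of independent vertices. Second, a small set with this property is separated, by a polynomial of low degree, from some barycentre of its points.

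We recall the Dvoretzky–Rogers lemma [14]. Every $d$-dimensional normed space contains vectors $g_1,\dots,g_q$, with $q=\lceil d/2\rceil$, such that $\|g_i\|\ge1/2$ and $\|\sum t_ig_i\|\le|t|$ for all $t\in\mathbb R^q$.

**Lemma 3.** *Let $\mathcal A$ be a finite set spanning $\mathbb R^d$. Let $0<\eta\le1$, $s\ge\log(8\operatorname{card}\mathcal A)$ and $\eta\sqrt d\ge48s$. Then there are linear functions $\ell_1,\dots,\ell_D$ and points $b_1,\dots,b_D\in\mathcal A$ such that*
$$D\ge\frac{c\,\eta^2\sqrt d}{s\log s},\qquad\sum_j|\ell_j|\le1\ \text{ on }\mathcal A,\qquad\ell_j(b_j)\ge1-3\eta .$$

*Proof.* Apply the Dvoretzky–Rogers lemma to the linear functions with the norm $\|\cdot\|_{\mathcal A}$. We obtain $g_1,\dots,g_q$ with $\|g_i\|_{\mathcal A}\ge1/2$ and $\sum g_i^2\le1$ on $\mathcal A$.

Put $\rho=\eta/(3\sqrt d)$ and $\theta=\eta/(3s)$. Form a random set $\Gamma$ by keeping each index independently with probability $\rho$. For weights $w_i\in[0,1]$ we have $\mathbb E\exp(\sum_\Gamma w_i)\le\exp(2\rho\sum_iw_i)$. So, with probability at least $1-e^{-s}$,
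$$\sum_{i\in\Gamma}w_i\le2\rho\sum_iw_i+s .$$

For each $a\in\mathcal A$ we use this with two systems of weights. The first is the indicator of $|g_i(a)|>\theta$, whose sum is at most $\theta^{-2}$. The second is $|g_i(a)|/\theta$ on the remaining indices, whose sum is at most $\sqrt d/\theta$. Since $2\rho\theta^{-2}\le s$ and $2\rho\sqrt d+\theta s=\eta$, the following holds with probability at least $3/4$:

$(*)$ for every $a\in\mathcal A$, one can remove at most $2s$ indices from $\Gamma$ so that the sum of $|g_i(a)|$ over the others is at most $\eta$.

The mean of $\operatorname{card}\Gamma$ is $\rho q\ge8$, and its variance is no larger. So $\operatorname{card}\Gamma\ge\rho q/2\ge\eta\sqrt d/12$ with probability at least $1/2$. Fix a set $\Gamma$ with both properties.

Start from $\Gamma_1=\Gamma$. While $\Gamma_j\neq\emptyset$, let
$$\omega_j=\max\Big\{\sum_{i\in L}|g_i(a)|\ :\ a\in\mathcal A,\ L\subset\Gamma_j,\ \operatorname{card}L\le2s\Big\},$$
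attained at $(b_j,L_j)$. Set $f_j=\sum_{i\in L_j}\operatorname{sgn}(g_i(b_j))\,g_i$ and $\Gamma_{j+1}=\Gamma_j\setminus L_j$.

The process lasts at least $\eta\sqrt d/(24s)$ steps. We have $f_j(b_j)=\omega_j$ and $\sqrt{2s}\ge\omega_1\ge\omega_2\ge\dots\ge1/2$. By $(*)$,
$$\sum_{l\ge j}|f_l|\le\sum_{i\in\Gamma_j}|g_i|\le\omega_j+\eta\le(1+2\eta)\,\omega_j\qquad\text{on }\mathcal A .$$

The interval $[1/2,\sqrt{2s}]$ is covered by at most $C\eta^{-1}\log s$ intervals whose endpoints have ratio $e^\eta$. One of them contains $D\ge c\eta^2\sqrt d/(s\log s)$ consecutive numbers $\omega_j$, starting at some index $j_0$. For these indices take $\ell_j=f_j/((1+2\eta)\omega_{j_0})$. Then $\ell_j(b_j)\ge e^{-\eta}/(1+2\eta)\ge1-3\eta$. □

**Proposition 3.** *Put $\beta=2^{-13}$, and let $m,k,D$ be positive integers with $8m\le\beta k$ and $k\le D$. Let $K\subset\mathbb R^d$ be a convex body, $\mathcal A\subset K$ a finite set, and $b_1,\dots,b_D\in K$. Suppose that affine functions $\ell_1,\dots,\ell_D$ satisfy*
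$$\sum_j|\ell_j|\le1\ \text{ on }\mathcal A\cup\{b_1,\dots,b_D\},\qquad\ell_j(b_j)\ge1-\frac1{4k}.$$
*If*
$$\operatorname{card}\mathcal A<\Big(\frac{\beta D}{ek}\Big)^{\beta k/16}, \tag{7}$$
*then some $p\in\mathbb P_{2m}^d$ has $\|p\|_{\mathcal A}\le1$ and $\|p\|_K\ge\cosh\sqrt{2m^3/k}$.*

*Proof.* For $a\in\mathcal A$ write $z_j=|\ell_j(a)|$ and $z(S)=\sum_{j\in S}z_j$. Call an index $j$ *light* for $a$ if $z_j\le16/k$.

*Choice of $k$ indices.* Fix $a$, and put $w_j=kz_j/16$ for light $j$ and $w_j=0$ otherwise. Then $w_j\in[0,1]$ and $\sum_j w_j\le k/16$. Let $I$ be a uniformly random $k$-subset of $\{1,\dots,D\}$, and let $t=\beta D/k$. By the inequality $(1+t)^w\le1+tw$ and Maclaurin's inequality,
$$\mathbb E\,(1+t)^{\sum_Iw_j}\le\mathbb E\prod_{j\in I}(1+tw_j)\le\Big(1+\frac{tk}{16D}\Big)^k\le e^{\beta k/16}.$$
So $\sum_Iw_j\ge\beta k/16$ has probability at most $(e/t)^{\beta k/16}$. By (7), we can fix $I$ such that, for every $a\in\mathcal A$, the light indices in $I$ have total $z$-weight less than $\beta$.

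*The polynomial.* Let $\gamma=8m/k\le\beta$. For $\mathbf i=(i_1,\dots,i_m)\in I^m$ let $S(\mathbf i)=\{i_1,\dots,i_m\}$, and define
$$p=\sum_{\mathbf i\in I^m}\ell_{i_1}\cdots\ell_{i_m}\;T_m\Big(\frac1{1-\gamma}\sum_{j\in I\setminus S(\mathbf i)}\ell_j\Big)\in\mathbb P_{2m}^d .$$

*Its size on $\mathcal A$.* Fix $a\in\mathcal A$, and give $\mathbf i$ the weight $z_{i_1}\cdots z_{i_m}$. The total weight is at most 1. The inner sum has modulus at most $1-z(S(\mathbf i))$.

Call $\mathbf i$ *bad* if $z(S(\mathbf i))<\gamma$. The Chebyshev factor has modulus at most 1 when $\mathbf i$ is not bad, and at most $M=T_m(1/(1-\gamma))$ in every case. By convexity,
$$M-1\le2\gamma\,T_m'(2)\le2\gamma\,8^{m-1}.$$

A bad sequence contains fewer than $\gamma k/16=m/2$ distinct indices that are not light. So more than $m/2$ of its entries are light or repeat an earlier entry. There are at most $2^m$ choices for the positions of these entries. Given the preceding entries, the indices available at such a position have weight at most $\beta+\gamma\le2^{-12}$. The bad sequences therefore have weight at most $2^m(2^{-12})^{m/2}=32^{-m}$, and
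$$|p(a)|\le1+32^{-m}(M-1)\le1+\gamma/16 .$$

*Its size on $K$.* Let $x=\frac1k\sum_{j\in I}b_j\in K$. The vector $(\ell_i(b_j))_i$ is within $1/(2k)$ of the $j$-th unit vector in the $\ell_1$ norm. Hence
$$\sum_{i\in I}|\ell_i(x)-1/k|\le\frac1{2k}.$$
In particular $0<\ell_i(x)\le3/(2k)$ for $i\in I$, and $\sum_I\ell_i(x)\ge1-1/(2k)$.

Every inner sum at $x$ is thus at least $1-2m/k=1-\gamma/4$. It follows that
$$p(x)\ge\Big(1-\frac1{2k}\Big)^mT_m\Big(\frac{1-\gamma/4}{1-\gamma}\Big)\ge\Big(1-\frac\gamma{16}\Big)\,T_m\Big(1+\frac{3\gamma}4\Big).$$
Since $T_m(t)/t$ is nondecreasing on $[1,\infty)$,
$$\frac{p(x)}{1+\gamma/16}\ge\Big(1-\frac\gamma8\Big)T_m\Big(1+\frac{3\gamma}4\Big)\ge T_m\Big(1+\frac\gamma2\Big)\ge\cosh\frac{m\sqrt\gamma}2=\cosh\sqrt{\frac{2m^3}k}.$$
The polynomial $p/(1+\gamma/16)$ has the required properties. □

*Proof of Theorem 1(a).* Let $\mathcal A$ be a mesh of degree $n$ with constant $\cosh\lambda$. No nonzero element of $\mathbb P_n^d$ vanishes on $\mathcal A$. So $\mathcal A$ spans $\mathbb R^d$, and since $d\ge R^9\ge n^2$,
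$$\operatorname{card}\mathcal A\ge\binom{n+d}n\ge(d/n)^n\ge d^{\,n/2}.$$
This settles the case $\lambda\ge c_0n$ for any fixed absolute $c_0>0$.

Let $\lambda<c_0n$. By taking $c_0$ small, we make $R/n$, and with it $d$, larger than any prescribed absolute constant. Set
$$m=\lfloor n/2\rfloor,\qquad k=\lfloor m^3/\lambda^2\rfloor .$$
Then $R/54\le k\le R$ and $8m\le\beta k$. We may assume $\operatorname{card}\mathcal A\le d^R$, since otherwise we are done.

Apply Lemma 3 with $\eta=1/(12k)$ and $s=2R\log d$. Its hypotheses hold because $R\le d^{1/9}$ and $d$ is large. We obtain functions and points as in Proposition 3, with
$$\frac{\beta D}{ek}\ge\frac{c\sqrt d}{R^4\log^2d}\ge\frac{c\,d^{1/18}}{\log^2d}\ge d^{1/20}.$$
As $2m\le n$ and $2m^3/k>\lambda^2$, the conclusion of Proposition 3 would contradict (1). So (7) fails, and $\operatorname{card}\mathcal A\ge d^{\beta k/320}\ge d^{\,cR}$. □

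**Remark 1.** Let $\alpha\ge1$, $n\ge2$ and $d\ge(C\alpha n)^9$. Taking $R$ to be a large multiple of $\alpha n$ in Theorem 1(a) shows that, on every convex body, a mesh with at most $(\dim\mathbb P_n^d)^\alpha$ points has constant at least $\cosh(cn/\sqrt\alpha)$. For fixed $d$, by contrast, a constant multiple of $\dim\mathbb P_n^d$ points gives $B=2$ [11].

## 4 The simplex

In this section $\Delta_d=\{x\in[0,\infty)^d:\sum x_i\le1\}$. It remains to show that, when $R_*\ge d$, a norming mesh must be dense at the Euclidean scale $R_*^{-1/2}$ in a large part of $\Delta_d$. We first construct sharply localized polynomials whose degree is at least a large multiple of the dimension.

**Lemma 4.** *There is an absolute integer $A$ with the following property. Let $m\ge1$ and $\kappa\ge Am$ be integers, and let $z\in\Delta_m$ have all coordinates at most $2/m$. Then some $q\in\mathbb P_{40\kappa}^m$ satisfies $q(z)=0$ and*
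$$c\min\{1,\kappa^2m|y-z|^2\}\le q(y)\le1,\qquad y\in\Delta_m .$$

*Proof.* We use the coordinates $u_j(y)=\sqrt{y_j+1/m}$, for which $|u(y)|\le\sqrt2$ and $u_j(y)\ge m^{-1/2}$. A polynomial in $u$ that is even in each variable is a polynomial in $y$ of half the degree. Put
$$a=u(z),\qquad b=\frac1{2\sqrt m},\qquad\delta=\frac\pi A,\qquad\Omega=\{u:\ |u|\le2,\ u_j\ge b\text{ for all }j\}.$$

*Separating the orthants.* Let $\Phi_0(u)=\prod_jb^{-1/2}\cos\frac{\pi u_j}{2b}$ on $[-b,b]^m$, and $\Phi_0=0$ elsewhere. Then $\|\Phi_0\|_{L^2}=1$ and $\|\nabla\Phi_0\|_{L^2}=\pi m$.

Obtain $\Phi$ by restricting the Fourier transform of $\Phi_0$ to the ball of radius $\kappa$. The function $\Phi$ is real and even in each variable. It satisfies $\|\Phi\|_{L^2}\le1$ and $\|\Phi-\Phi_0\|_{L^2}\le\pi m/\kappa\le\delta$. Define
$$W(u)=\int_{[0,\infty)^m}\Phi(u-v)^2\,dv .$$
By Plancherel's theorem, $W$ is entire and $|W(u)|\le e^{2\kappa|\operatorname{Im}u|}$.

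For real $u$ we have $W\ge0$ and $\sum_\sigma W(\sigma u)\le1$, where $\sigma$ runs over the $2^m$ sign changes of the coordinates. For $u\in\Omega$, the function $\Phi_0(u-\cdot)$ is supported in the positive orthant, so $W(u)\ge(1-\delta)^2$.

*An even map.* The map
$$\Psi(w)=\frac{\sin\kappa|w|}{\kappa|w|}\,(1,\kappa w)\in\mathbb R^{m+1}$$
extends to an entire map. For real $w$ it satisfies $|\Psi(w)|\le\sqrt2$ and
$$|\Psi(w)-\Psi(0)|^2=\Big(1-\frac{\sin\kappa|w|}{\kappa|w|}\Big)^2+\sin^2\kappa|w|\ge\frac14\min\{1,\kappa|w|\}^2 .$$
Set
$$F(u)=\sum_\sigma W(\sigma u)\,\Psi(\sigma u-a).$$
This map is even in each variable and bounded by $\sqrt2$ on $\mathbb R^m$. On $\Omega$ it is within $4\sqrt2\,\delta$ of $\Psi(u-a)$.

For real $u$, the function $\zeta\mapsto F(\zeta u)$ has exponential type at most $3\kappa|u|$. By Bernstein's inequality, the homogeneous term of degree $j$ in the Taylor series of $F$ is at most $\sqrt2\,(3\kappa|u|)^j/j!$. Let $\tilde F$ be the Taylor polynomial of degree $40\kappa$. On $|u|\le2$ we get $|F-\tilde F|\le\sqrt2\cdot2^{-40\kappa}\le\delta$. For large $A$ it follows that $|\tilde F|\le2$ on this ball, and
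$$|\tilde F(u)-\tilde F(a)|\ge\tfrac12\min\{1,\kappa|u-a|\}-14\delta,\qquad u\in\Omega. \tag{8}$$

*Small distances.* For a unit vector $v$ let $g(t)=\tilde F(a+tv)-\tilde F(a)$. This polynomial is bounded by 4 on $[-\frac12,\frac12]$. Bernstein's inequality gives $|g''|\le C_1\kappa^2$ on $[-\frac14,\frac14]$, with $C_1\ge1$ independent of $A$.

Put $s_0=1/(8C_1)$ and $t_0=s_0/\kappa$, and fix $A$ so large that $14\delta\le s_0/4$. For $u\in\Omega$ with $|u-a|\ge t_0$, the right side of (8) is then at least $\frac14\min\{1,\kappa|u-a|\}$. In particular $|g(t_0)|\ge\kappa t_0/4$, because $a+t_0v\in\Omega$. For $0<t\le t_0$ this gives
$$\frac{|g(t)|}t\ge\frac{|g(t_0)|}{t_0}-\frac{C_1\kappa^2t_0}2\ge\frac\kappa8 .$$
So $|\tilde F(u)-\tilde F(a)|\ge\frac18\min\{1,\kappa|u-a|\}$ on all of $\Omega$.

Take $q(y)=\frac1{16}|\tilde F(u(y))-\tilde F(a)|^2$. It has degree at most $40\kappa$ and values in $[0,1]$ on $\Delta_m$. If $|u(y)-a|\ge1/\kappa$, then $q(y)\ge c$. Otherwise $u_j(y)+a_j\le5/\sqrt m$ for all $j$, so that $|y-z|\le5|u(y)-a|/\sqrt m$. The lower bound follows in both cases. □

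A random merging of coordinates removes the condition on the degree.

**Proposition 4.** *For $n\ge2$ and $x\in[0,1/d]^d$ there is $p_x\in\mathbb P_n^d$ with $p_x(x)=0$ and*
$$c\min\big\{1,\;n^2\min\{n,d\}\,|y-x|^2\big\}\le p_x(y)\le1,\qquad y\in\Delta_d .$$

*Proof.* If $n<40A$, take $p_x(y)=|y-x|^2/2$. Otherwise let $\kappa=\lfloor n/40\rfloor$ and $m=\min\{d,\lfloor\kappa/A\rfloor\}$, so that $\kappa^2m\ge cn^2\min\{n,d\}$.

Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_m$ of size at most $2d/m$. For $\xi$ uniform in $\{0,1\}^d$ put
$$H_\xi y=\Big(\sum_{i\in I_j}\xi_iy_i\Big)_{j=1}^m .$$
Then $H_\xi(\Delta_d)\subset\Delta_m$, and the coordinates of $H_\xi x$ are at most $2/m$. Let $q_\xi$ be given by Lemma 4 for $z=H_\xi x$, and set $p_x(y)=\mathbb E\,q_\xi(H_\xi y)$.

For $v=y-x$, the vector $Z=H_\xi v-H_{\mathbf 1-\xi}v$ is a Rademacher sum with $\mathbb E|Z|^2=|v|^2$ and $\mathbb E|Z|^4\le3|v|^4$. By the Paley–Zygmund inequality, $|Z|\ge|v|/\sqrt2$ with probability at least $1/12$. Since $\xi$ and $\mathbf 1-\xi$ have the same law, $|H_\xi v|\ge|v|/3$ with probability at least $1/24$. This gives the lower bound. □

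*Proof of Theorem 2.* The upper bounds follow from Proposition 1 with $r=\lceil CR_*\rceil$, from the passage from (2) to (1), and from the inequality $\binom ab\le(ea/b)^b$.

For the lower bounds, let $\mathcal A$ be a mesh of degree $n$ with constant $1+\varepsilon$. Put $L=\min\{R_*,d\}$. We first show that
$$\operatorname{card}\mathcal A\ge(ed/L)^{cL}. \tag{9}$$
If $L$ is below an absolute constant, this follows from $\operatorname{card}\mathcal A\ge d+1$. Otherwise set
$$k=\lfloor\beta L/e^2\rfloor,\qquad m=\min\{\lfloor n/2\rfloor,\lfloor k^{1/3}\rfloor\}.$$
Then $8m\le\beta k$, and $m^3/k\ge\min\{n^3/(27k),1/8\}\ge\varepsilon$. Hence $\cosh\sqrt{2m^3/k}>1+\varepsilon$.

Apply Proposition 3 with $D=d$, the coordinate functions as $\ell_j$, and the unit vectors as $b_j$. Its conclusion would contradict (1), so (7) fails. This proves (9), and with it the case $R_*\le d$.

Now let $R_*\ge d$. For each $x\in[0,1/d]^d$, property (2) gives a point $y\in\mathcal A$ with $p_x(y)\le\varepsilon$. If $\varepsilon_0$ is small, Proposition 4 forces $|y-x|\le CR_*^{-1/2}$. So the balls of this radius centred at the points of $\mathcal A$ cover $[0,1/d]^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and comparison of volumes gives
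$$\operatorname{card}\mathcal A\ge(cR_*/d)^{d/2}.$$
Together with the bound $e^{cd}$ from (9), this yields $\operatorname{card}\mathcal A\ge(1+cR_*/d)^{d/2}$ for a smaller $c$. □

**Remark 2.** The sufficient condition used in [17] is that $\mathcal A$ cover $K$ with radius $\theta/n$ in the Dubiner distance, where $1/\cos\theta=1+\varepsilon$. Testing on affine functions shows that a Dubiner ball of radius $\delta$ lies in a translate of $\frac\delta2(K-K)$. By the Rogers–Shephard inequality, $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$. Such a covering therefore has at least $(cn/\sqrt\varepsilon)^d$ points on every convex body. On the simplex, in the range $2\le n\le d\le R_*$ of Theorem 2, this exceeds the optimum by a factor of at least $(cd/n)^{d/2}$. In the same range the regular grid with the same parameter $r$ as (6) has at least $(r/d)^d$ points, which is the square of the optimum up to a factor $C^d$.

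**Remark 3.** We have not optimized the exponent 9 in Theorem 1(a), and some restriction on $d$ is necessary by Theorem 2. We do not know whether every convex body requires $e^{cR}$ points throughout the range $R\le d$. For $\varepsilon\le\varepsilon_0$, Theorem 2 shows that the simplex does.
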